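# Repulsion, Ties and Ground States in Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Coulomb priors of Cremaschi, Wertz and De Iorio (2023) separate the locations of a mixture by means of eigenvalue laws of random matrices. For multivariate data one ensemble is used per coordinate, so the prior vanishes whenever two means agree in a single coordinate, however distant they are. We determine what the posterior does when the true means have such ties, in a correctly specified Gaussian mixture with unknown covariances and a random number of components. For fixed repulsion, it replaces a set of true clusters by pairs of overlapping twins, with non-vanishing weights and means at distance of order $n^{-1/8}$, and creates no other components. The possible sets of doubled clusters are exactly the ground states of an explicit antiferromagnetic Ising model on the graph of ties. The minimal energy gives the log marginal likelihood up to a bounded remainder. For example, under the unitary ensemble, 25 well-separated clusters on a square grid are reported as 35. Finding a ground state is a flow problem in two dimensions and is NP-hard in three or more. A Gamma prior on the repulsion parameter restores the correct number of clusters by switching the repulsion off: the parameter, multiplied by $\log n$, has an explicit Gamma limit.

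## 1 Mixture models with coordinatewise repulsion

Repulsive priors are meant to stop a mixture from using several overlapping components to describe one group (Petralia et al., 2012; Xie and Xu, 2020). Cremaschi et al. (2023) obtain such priors, with explicit normalising constants, from the classical ensembles of random matrix theory. Their model for observations in $\mathbb R^d$ is

$$
\begin{aligned}
y_1,\dots,y_n\mid f&\overset{\rm iid}{\sim} f=\sum_{j=1}^M w_j\,\mathrm N_d(\theta_j,\Sigma_j),\qquad w\mid M\sim \mathrm{Dir}(\gamma,\dots,\gamma),\\
p(\theta\mid M,\zeta)&=\prod_{l=1}^d\Big\{\mathcal G_{M,\zeta}^{-1}\prod_{j=1}^M e^{-\zeta\theta_{jl}^2/2}\prod_{i<j}|\theta_{il}-\theta_{jl}|^\zeta\Big\}.
\end{aligned}\tag{1}
$$

Here $\gamma,\zeta>0$, and the weights, means and covariances are independent given $M$. We let the $\Sigma_j$ be i.i.d. with any positive continuous density on the positive definite matrices. The prior on $M$ charges every positive integer and has all moments finite. These conditions cover their inverse Wishart and shifted Poisson choices. The number of clusters $K_n$ is the number of components to which observations are allocated.

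The prior (1) separates the means in every coordinate. Real groups need not be separated in this way: a variable may be irrelevant to the clustering, or the groups may come from a factorial design. We ask how many clusters the posterior reports in that case, and which ones.

Existing theory does not answer this question. Consistency for $M$ holds at prior-almost every truth (Nobile, 1994; Miller, 2023), but ties form a null set. Consistency at a fixed truth is known for independent locations (Guha et al., 2021) and for a determinantal repulsive prior (Song et al., 2025). Fúquene et al. (2019) give conditions under which non-local priors discard surplus components faster than local ones. The inconsistency results of Miller and Harrison (2014) and Cai et al. (2021) concern infinite mixtures and misspecified kernels, neither of which occurs here.

We identify the whole set of configurations on which the posterior concentrates, for every dimension, pattern of ties and strength of repulsion. As in Watanabe (2009) and Rousseau and Mengersen (2011), the method is to compare the prior masses of the ways of approximating the truth. The difficulty is that location–scale Gaussian mixtures are weakly identifiable. Two components can imitate one from a distance $n^{-1/8}$ (Chen and Chen, 2003; Ho and Nguyen, 2016). For $r$ components the order of the singularity is $2r$ (Zhang and Zhang, 2026), and Nguyen et al. (2026) give the corresponding inverse inequalities on compact parameter sets. We need a version that retains the separate scale of each component, and prove it by a multiscale induction in the spirit of Heinrich and Kahn (2018).

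Section 2 introduces the Ising model and Section 3 gives the main theorem. Section 4 describes the ground states, with examples. Section 5 treats a random repulsion parameter, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 An Ising model on the true clusters

The data are i.i.d. from
$$f_0=\sum_{a=1}^k w_a^0\,\mathrm N_d(\theta_a^0,\Sigma_a^0),$$
with positive weights, positive definite covariances and distinct pairs $(\theta_a^0,\Sigma_a^0)$. Put $q=d(d+1)/2$, and let $D=k(1+d+q)-1$ be the number of free parameters. The ties are counted by
$$T_{ab}=\#\{l:\theta^0_{al}=\theta^0_{bl}\}\quad(a\ne b),\qquad T=\sum_{a<b}T_{ab}.$$

**Definition 1.** The *energy* of a set $S\subset\{1,\dots,k\}$ is
$$\mathcal H(S)=h|S|-\frac\zeta2\sum_{a\in S,\ b\notin S}T_{ab},\qquad h=\frac{d(1+\zeta)+3q}{4}.\tag{2}$$
Its minimum is denoted by $\mathcal H_*$, and its minimisers are the *ground states*.

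Set $\sigma_a=1$ on $S$ and $\sigma_a=-1$ elsewhere. Up to an additive constant, (2) equals $\frac h2\sum_a\sigma_a+\frac\zeta4\sum_{a<b}T_{ab}\sigma_a\sigma_b$. This is an antiferromagnet in an external field.

Fix disjoint closed balls $B_a$ centred at $(\theta_a^0,\Sigma_a^0)$, contained in the parameter space and of radius at most $1/16$. We use the Euclidean norm for vectors and the Frobenius norm for matrices.

**Definition 2.** The event $A(S,\varepsilon,\eta)$ occurs when:

- $B_a$ contains exactly two components for $a\in S$ and exactly one for $a\notin S$, and there are no other components;
- every weight is at least $\eta$;
- for $a\in S$, the distance between the two means in $B_a$ lies in $[\eta\varepsilon^{1/4},\varepsilon^{1/4}/\eta]$.

The following heuristic explains (2). Let $\varepsilon=n^{-1/2}$. The data pin the mean of an undoubled cluster to within $\varepsilon$, so a tie between two such clusters costs a factor $\varepsilon^\zeta$. Twins can match three moments of their cluster by adjusting their covariances, and can therefore sit $\varepsilon^{1/4}$ away from its mean. A tie between a doubled and an undoubled cluster involves two pairs at that distance and costs only $\varepsilon^{\zeta/2}$. A tie between two doubled clusters involves four pairs and again costs $\varepsilon^\zeta$. Each doubling itself costs $\varepsilon^h$. The main task is to show that no more elaborate configuration does as well.

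## 3 Ground States and the Posterior

Write $\Pi$ for the prior and $Z_n=\int\prod_i\{f(y_i)/f_0(y_i)\}\,d\Pi$ for the normalised marginal likelihood. Limits of posterior quantities are in probability under $f_0$.

**Theorem 1.** *Fix $\zeta>0$ and let $\lambda=D+\zeta T+\mathcal H_*$.*

*(i) For every sequence $\eta_n\downarrow0$,*
$$\Pi\Big(\bigcup_{S:\ \mathcal H(S)=\mathcal H_*}A(S,n^{-1/2},\eta_n)\ \Big|\ y\Big)\to1 .$$
*With posterior probability tending to one, every component $j$ receives at least $nw_j/2$ observations. In particular $K_n=M$.*

*(ii) Every ground state keeps non-vanishing mass: for some $\eta_0>0$ and each ground state $S$,*
$$\log\Pi\{A(S,n^{-1/2},\eta_0)\mid y\}=O_P(1).$$

*(iii) We have*
$$\log Z_n=-\frac\lambda2\log n+O_P(1),\qquad \log\Pi(M=k\mid y)=\frac{\mathcal H_*}{2}\log n+O_P(1).$$

Thus no cluster is tripled, however strong the repulsion. The set of surviving configurations does not depend on $\gamma$, on the true weights and covariances, or on how far apart the clusters are.

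The proof rests on five lemmas. Constants $c,C>0$ may change from line to line. For $\mu\in\mathbb R^d$ and real symmetric $V$, put
$$e_{\mu,V}(t)=\exp(\mu^\top t+t^\top Vt/2),\qquad \rho(\mu,V)=\max(|\mu|,|V|^{1/2}).$$
For an entire function $F$, let $F_m$ be its homogeneous part of degree $m$. Let $|F_m|$ be the sum of the absolute values of the coefficients of $F_m$, and let $\|F\|=\sum_m|F_m|$.

Let $\Delta(F)$ be the root mean square of $|F(\mathrm it)|$ over the unit ball of $\mathbb R^d$, so that $\Delta(F)\le\|F\|$. We write simply $\Delta$ when $F$ is the difference of the moment generating functions of $f$ and $f_0$. Thus $\Delta$ is an $L^2$ distance between characteristic functions.

**Lemma 1.** *Fix $r\geq0$. Let $F=\sum_{i=0}^rc_ie_{\mu_i,V_i}$, with real $c_i$ and $\rho(\mu_i,V_i)\le\rho$, where $0<\rho\le1$.*

*(i) Every sequence of such functions with $\rho\to0$ and $\|F\|=1$ has a subsequence converging, in norm and locally uniformly, to a polynomial of degree at most $2r$.*

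*(ii) $\|F(\cdot/\rho)\|\le C\rho^{-2r}\|F\|$, where $C$ depends only on $r$ and $d$.*

*Proof*: see Appendix A.1. □

Given a mixture, let $I_a$ index its components in $B_a$, and let $I_0$ index the rest. For $j\in I_a$ put $(\mu_j,V_j)=(\theta_j-\theta_a^0,\Sigma_j-\Sigma_a^0)$ and $\rho_j=\rho(\mu_j,V_j)$. Define
$$F^a=\sum_{j\in I_a}w_je_{\mu_j,V_j}-w_a^0.$$

**Lemma 2.** *For each $M$ there is a constant $C$ such that every mixture with $M$ components satisfies*
$$\sum_{j\in I_0}w_j+\sum_{a=1}^k\|F^a\|\le C\Delta,\tag{3}$$
$$w_j\prod_{i\in I_a}\max(\rho_i,\rho_j)^2\le C\|F^a\|\qquad(j\in I_a,\ 1\le a\le k).\tag{4}$$

*Proof*: see Appendix A.2. □

**Lemma 3.** *For every $\nu>0$ there are $M_0$ and $C$ such that, for all $M>M_0$ and $\zeta,\varepsilon>0$,*
$$\Pi(\Delta\le\varepsilon\mid M,\zeta)\le C\{(1+\zeta)M\}^C\varepsilon^\nu .$$

*Proof*: see Appendix A.3. □

**Lemma 4.** *For fixed $\zeta$ and all $\varepsilon>0$, we have $\Pi(\Delta\le\varepsilon)\le C\varepsilon^\lambda$ and $\Pi(\Delta\le\varepsilon,M=k)\le C\varepsilon^{D+\zeta T}$. Moreover,*
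$$\lim_{\eta\to0}\limsup_{\varepsilon\to0}\ \varepsilon^{-\lambda}\,\Pi\Big(\{\Delta\le\varepsilon\}\setminus\bigcup_{S:\ \mathcal H(S)=\mathcal H_*}A(S,\varepsilon,\eta)\Big)=0.\tag{5}$$

*Proof*: see Appendix A.4. □

**Lemma 5.** *There is $\eta_0>0$ with the following property. For every $S$ and small $\varepsilon$, there is a set $E(S,\varepsilon)\subset A(S,\varepsilon,\eta_0)$ on which $\mathrm{KL}(f_0\|f)\le C\varepsilon^2$, and*
$$\Pi\{E(S,\varepsilon)\mid\zeta\}\ge c\,\varepsilon^{D+\zeta T+\mathcal H(S)}$$
*uniformly for $\zeta$ in compact subsets of $(0,\infty)$.*

*Proof*: see Appendix A.5. □

**Proof of Theorem 1.** Put $Z_n(E)=Z_n\Pi(E\mid y)$. We use three standard devices. First, for any event $E$ concerning the parameters and allocations, Fubini's theorem gives
$$\mathbb E_0Z_n(E)=\Pi(E).\tag{6}$$

Second, if $\mathrm{KL}(f_0\|f)\le C/n$ on a parameter set $E_n$, then
$$\log Z_n(E_n)\ge\log\Pi(E_n)-O_P(1).\tag{7}$$
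Indeed, the likelihood ratio $L$ satisfies $\mathbb E_0(-\log L)_+\le C+\mathbb E_0L=C+1$ on $E_n$. Jensen's and Markov's inequalities then give (7).

Third, we use a kernel test, as do Song et al. (2025). For $R\ge4$, let $\Omega_R$ be the event that the empirical characteristic function is within $R/(2\sqrt n)$ of that of $f_0$, in the norm defining $\Delta$. Under any sampling law, its mean squared distance from its expectation is at most $1/n$. Hence $P_0(\Omega_R^c)\le4/R^2$. Changing one observation changes that distance by at most $2/n$, so McDiarmid's inequality gives $P_f(\Omega_R)\le e^{-n\Delta^2/32}$ whenever $\sqrt n\Delta>R$. Therefore
$$\mathbb E_0\big[1_{\Omega_R}Z_n(\sqrt n\Delta>R)\big]\le\int_{\sqrt n\Delta>R}e^{-n\Delta^2/32}\,d\Pi.\tag{8}$$
By Lemma 4, the right side is at most $Cn^{-\lambda/2}\sum_{j\ge\lfloor R\rfloor}(j+1)^\lambda e^{-j^2/32}$.

Together with (6) on $\{\sqrt n\Delta\le R\}$, this shows $Z_n=O_P(n^{-\lambda/2})$. Lemma 5 and (7) give a matching lower bound on $Z_n\{A(S,n^{-1/2},\eta_0)\}$ for each ground state. This proves (ii) and the first part of (iii). The same argument restricted to $M=k$, with $S=\emptyset$, proves the second part.

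For (i), discard $\{\sqrt n\Delta>R\}$ by (8), and apply (5) and (6) with $\varepsilon=R/\sqrt n$. For fixed $R$ and $\eta$ we eventually have $A(S,R/\sqrt n,\eta)\subset A(S,n^{-1/2},\eta_n)$. Let $n\to\infty$, then $\eta\to0$, then $R\to\infty$.

Finally take $\eta_n=1/\log n$. Consider the event that all weights are at least $\eta_n$ but some component receives fewer than $nw_j/2$ observations. Chernoff's bound gives it prior probability at most $(\log n)e^{-n/(8\log n)}$. By (6) and (iii), its posterior probability vanishes. □

## 4 Geometry of the Ground States

A *slice* is a coordinate hyperplane $\{x:x_l=\text{const}\}$ containing a true mean. For a slice $Q$, let $m_Q$ be the number of true components with mean in $Q$, and let $s_Q$ be the number of these that belong to $S$. Then $\sum_Qs_Q=d|S|$, and the sum in (2) equals $\sum_Qs_Q(m_Q-s_Q)$. Hence
$$\mathcal H(S)=\frac\zeta2\sum_Qs_Q(s_Q-m_Q+2\kappa),\qquad\kappa=\frac h{d\zeta}=\frac14+\frac{3d+5}{8\zeta}.\tag{9}$$

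Each slice therefore favours having $m_Q/2-\kappa$ of its clusters doubled. The posterior solves a least-squares problem of discrete tomography, a subject in which two directions are typically tractable and three are not (Gardner et al., 1999).

**Theorem 2.** *(i) Every ground state has $|S|\le k/2$. With $T_{\max}=\max_a\sum_{b\neq a}T_{ab}$, we have $\Pi(M=k\mid y)\to1$ if and only if*
$$\zeta(4T_{\max}-2d)<d(3d+5).$$

*(ii) Suppose that the $k=m^d$ true means form a product grid, and that $s$ is the unique non-negative integer nearest to $m^{d-1}/2-\kappa$. The ground states are exactly the sets meeting every slice in $s$ points, and $\Pi(K_n=m^d+ms\mid y)\to1$.*

*(iii) Fix $d$ and a rational $\zeta>0$, and take a list of integer true means as input. For $d\le2$ a ground state can be found in polynomial time. For $d\ge3$ it is NP-hard to find a ground state, or to compute the exponent $\lambda$.*

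*Proof.* (i) Complementing $S$ leaves the sum in (2) unchanged, which gives the first claim. Next, $\mathcal H(S)\ge(h-\zeta T_{\max}/2)|S|$, with equality for some singleton. So $\emptyset$ is the only ground state exactly when $h>\zeta T_{\max}/2$. Apply Theorem 1(i) and (ii).

(ii) Each term of (9) is uniquely minimised at $s_Q=s$. Identify the grid with $\mathbb Z_m^d$. Each coset of the subgroup generated by $(1,\dots,1)$ meets every slice once. A union of $s$ cosets therefore minimises all terms simultaneously.

(iii) For $d=1$ the terms of (9) decouple. For $d=2$ the slices are the vertices of a bipartite multigraph whose edges are the clusters. We must choose edges to minimise a sum of convex functions of the degrees. This is a convex-cost flow problem, solvable in polynomial time (Ahuja et al., 1993, ch. 14).

For $d\ge3$ we reduce from three-dimensional matching with each element in at most three triples, which is NP-complete (Garey and Johnson, 1979, problem SP1). Use the triples as the first three coordinates of the means. Put $\kappa'=h/(3\zeta)$ and $m=\lceil2\kappa'\rceil+2\ge3$. Add dummy points until the hyperplane of each element contains $m$ points. Give every coordinate not yet specified a value used nowhere else.

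There are no ties beyond the third coordinate, so (9) holds with $\kappa'$ in place of $\kappa$ and the sum restricted to the first three directions. The term of an element is uniquely minimised at $s_Q=1$, because $1\le m/2-\kappa'<3/2$. Every other term belongs to a single dummy point and is uniquely minimised at $s_Q=0$. All terms are thus minimal exactly when $S$ is a perfect matching. Either a ground state or the value $\mathcal H_*=\lambda-D-\zeta T$ decides whether one exists. □

### 4.1 Examples

Take $d=2$ and $\zeta=2$, the unitary ensemble. Then $h=15/4$ and $\kappa=15/16$.

**A square grid.** For a $5\times5$ grid we have $s=2$, so the posterior reports 35 clusters. It doubles two in each row and column, and every such pattern keeps non-vanishing mass. Here $\mathcal H_*=-45/2$, so the probability of the correct number of components has order $n^{-45/4}$. A $10\times10$ grid gives 140 clusters. On large grids the ratio approaches the maximum $3/2$ allowed by Theorem 2(i).

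**An uninformative variable.** Let the means have distinct first coordinates and a common second one. Then $\mathcal H(S)=|S|(|S|-k+15/4)$. Up to four clusters are counted correctly, five are reported as six, and ten as thirteen.

## 5 Hierarchical Prior on the Repulsion

The explicit normalising constant makes it possible to infer $\zeta$, and Cremaschi et al. (2023) give it a $\mathrm{Gamma}(1,1)$ prior in their bivariate application. We write Gamma laws in terms of shape and rate.

**Theorem 3.** *Let $\zeta\sim\mathrm{Gamma}(\alpha_0,\beta_0)$, independently of $M$, and suppose that $T\ge1$. Then $\Pi(M=K_n=k\mid y)\to1$, and the posterior law of $\zeta\log n$ converges in total variation to*
$$\mathrm{Gamma}\Big(\alpha_0+\frac{kd}2,\ \frac T2\Big).$$

*Proof*: see Appendix A.6. □

A single tie is therefore enough to drive the inferred repulsion to zero, even when the clusters are arbitrarily well separated. The limit law records the number of ties and none of the distances.

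## 6 Discussion

With fixed coordinatewise repulsion, whether a cluster is split depends on a global optimisation problem involving clusters arbitrarily far away. With a Gamma prior on $\zeta$ the count is correct, but $\zeta$ no longer measures separation. When the true means are distinct, both effects can be avoided without losing the explicit normalising constant: a uniformly random rotation of the data makes $T=0$ almost surely.

The results are asymptotic, and we have not estimated the sample size at which the splitting becomes visible. By contiguity, Theorem 1(i)–(ii) persists when the ties hold only up to $O(n^{-1/2})$. We have not treated larger perturbations, nor computed the limiting proportions in which several ground states share the posterior mass.

## Appendix A: Proofs

We repeatedly use the fact that functions $e_{\mu,V}$ with distinct parameters are linearly independent over the polynomials. This follows by comparing growth along a generic real ray.

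We also use the following result of Kalai et al. (2010): *a real linear combination of $r+1$ univariate normal densities changes sign at most $2r$ times.* It is stated there for distinct variances. The general case follows because sign changes survive small perturbations.

### A.1: Proof of Lemma 1

*Step 1: finitely many coefficients control the rest.* This is a division argument of the kind used by Françoise and Yomdin (1997). The Taylor coefficients of $F$ are polynomials in the vector $X$ listing the $c_i$ and the entries of the $\mu_i,V_i$. By Hilbert's basis theorem, the ideal they generate is generated by the coefficients of order at most some $N$. Take a monic lexicographic Gröbner basis $(g_i)$ of this ideal.

For $P=\sum P_\alpha X^\alpha$, put $|P|_*=\sum|P_\alpha|X_*^\alpha$. Choose $X_{*1}\gg X_{*2}\gg\dots\gg1$ so that the non-leading part of each $g_i$ has at most half the norm of its leading monomial. Each step of the division algorithm then lowers the norm by at least half the norm of the cancelled term. Hence any $P$ in the ideal is a combination of monomial multiples of the $g_i$, with coefficients of total absolute value at most $2|P|_*$. On the unit cube,
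$$|P(X)|\le2|P|_*\max_i|g_i(X)|\le C|P|_*\sum_{m\le N}|F_m|.$$

Apply this to each Taylor coefficient. As a series in $(X,t)$, $F$ has non-negative coefficients, and its value at $X=X_*$, $t=(R,\dots,R)$ is at most $Ce^{CR^2}$. Therefore
$$\|F(R\,\cdot)\|\le Ce^{CR^2}\sum_{m\le N}|F_m|\qquad(R>0).\tag{10}$$
Homogeneity removes the restriction $|c_i|\le1$.

The function $F(\cdot/\rho)$ has parameters $(\mu_i/\rho,V_i/\rho^2)$, so (10) applies to it. Using the radius $\max(1,\rho R)$, we obtain
$$\sum_{m>N}|F_m|R^m\le C\rho R^{N+1}e^{C\rho^2R^2}\sum_{m\le N}|F_m|.\tag{11}$$

*Step 2: part (i).* By (11), a subsequence converges as required to a real polynomial $P\neq0$, of degree $m$ say. Choose a real unit vector $u$ such that $p(s)=P(su)$ also has degree $m$.

Fix $\tau>0$, and let $\phi_\tau$ be the $\mathrm N(0,\tau)$ density. Eventually $F(\mathrm isu)e^{-\tau s^2/2}$ is the Fourier transform of a combination of $r+1$ normal densities. By (11) and dominated convergence, these combinations converge pointwise to $p(-\partial)\phi_\tau$. As $\tau\to0$, the function $\tau^{(m+1)/2}[p(-\partial)\phi_\tau](\sqrt\tau x)$ tends to a non-zero multiple of $\mathrm{He}_m(x)\phi_1(x)$. The Hermite polynomial $\mathrm{He}_m$ changes sign $m$ times, so $m\le2r$.

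*Step 3: part (ii).* By (i), there is $\rho_0\in(0,1]$ such that $\|F\|\le2\sum_{m\le2r}|F_m|$ whenever $\rho\le\rho_0$. For $G=F(\cdot/\rho)$, inequality (10) now gives
$$\|G\|\le C\rho_0^{-N}\|G(\rho_0\,\cdot)\|\le C\sum_{m\le2r}|G_m|\le C\rho^{-2r}\|F\|.\qquad\square$$

### A.2: Proof of Lemma 2

*A separation claim.* Fix distinct pairs $\xi_1,\dots,\xi_k$, each consisting of a vector and a symmetric matrix. Consider a sequence
$$F=\sum_{j=1}^Mw_je_{\chi_j}-\sum_ac_ae_{\xi_a},\qquad w_j\ge0,\ c_a\in\mathbb R,$$
in which each $\chi_j$ converges. If $F(0)=0$ along the sequence, we also allow $\chi_j$ to tend to infinity with positive definite matrix part. Put
$$G^a=\sum_{j:\ \chi_j\to\xi_a}w_je_{\chi_j-\xi_a}-c_a,$$
and let $W$ be the total weight of the remaining indices. We claim that $Y=W+\sum_a\|G^a\|$ is $O(\Delta(F))$.

Otherwise $\Delta(F)/Y\to0$ along a subsequence. By Lemma 1(i), we may assume that each $G^a/Y$ tends to a polynomial $P_a$, and that $w_j/Y\to\omega_j\ge0$ for the remaining indices. Then $\sum\|P_a\|+\sum\omega_j=1$.

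Normal laws whose parameters tend to infinity converge vaguely to zero, so their characteristic functions tend to zero as distributions. It follows that
$$\sum_aP_ae_{\xi_a}+\sum_{\text{remaining convergent }j}\omega_je_{\lim\chi_j}$$
vanishes at $\mathrm it$ for real $|t|<1$, hence identically. Linear independence and positivity force every $P_a$ and every $\omega_j$ in this sum to vanish. If some $\chi_j$ tend to infinity, then $F(0)=0$ forces their $\omega_j$ to vanish too. This contradiction proves the claim.

*Proof of (3).* Suppose that the ratio of the two sides diverges along a sequence. Pass to a subsequence along which the sets $I_a$ are constant and each parameter converges or tends to infinity. Apply the claim with the true parameters as the $\xi_a$. The weight of $I_0$ is at most $W$, and $\|F^a\|\le\|G^a\|+CW$ because $B_a$ is bounded. This is a contradiction.

*Proof of (4).* We prove the inequality for every $F=\sum_{i=1}^rw_ie_{\mu_i,V_i}-c_0$ with $w_i\ge0$, $c_0\in\mathbb R$ and $\rho_i\le1$, by induction on $r$. Let $\rho=\max\rho_i$, which we may assume is positive. Replacing $F$ by $F(\cdot/\rho)$ multiplies the left side by $\rho^{-2r}$. By Lemma 1(ii), it multiplies the right side by at most $C\rho^{-2r}$. We may therefore assume $\rho=1$.

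If the inequality fails, take a sequence with diverging ratio, fixed $j$ and convergent parameters. The claim with the single centre $\xi_1=0$ gives $W+\|G^1\|=O(\|F\|)$. Fewer than $r$ parameters tend to zero. If the $j$th does not, the left side is at most $W$; this covers $r=1$. If it does, the induction hypothesis bounds the left side by $C\|G^1\|$, since the omitted factors are at most one. Both cases give a contradiction. □

### A.3: Proof of Lemma 3

We may assume that $\varepsilon$ is small. Put $\gamma'=\min(\gamma,1)$, and fix $r$ with $\gamma'(r-1)/4\ge\nu$.

*Separated components.* Let $F$ be a real combination of $r$ functions $e_{\mu_j,V_j}$, with $\rho(\mu_j,V_j)\le1$ and $\max|c_j|=1$. By (10) and Montel's theorem, $\Delta(F)\ge c\sum_{m\le N}|F_m|$. The last sum is a continuous semialgebraic function on a compact semialgebraic set. It vanishes only if $F\equiv0$, hence only if two means coincide. By the Łojasiewicz inequality it is at least $c\min_{i\ne j}|\mu_i-\mu_j|^C$.

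For $\eta\le1$ we also have $\Delta(F)\ge\eta^{d/2}\Delta(F(\eta\,\cdot))$. Hence there is $N_1\ge d$ such that
$$\Delta\Big(\sum_{j=1}^rc_je_{\theta_j,\Sigma_j}\Big)\ge c\,\eta^{N_1}\max_j|c_j|\tag{12}$$
whenever the means are $\eta$-separated and all $\rho(\theta_j,\Sigma_j)\le1/\eta$. Set $\eta=\varepsilon^{1/(2N_1)}$.

*Remote components.* Call a component remote if $\rho(\theta_j,\Sigma_j)>1/\eta$. Average $1-\operatorname{Re}\hat f(t)$ over $|t|\le\eta$, where $\hat f$ is the characteristic function. On $\{\Delta\le\varepsilon\}$ this average is at most $C\eta^2+\eta^{-d/2}\varepsilon\le C\eta$. Every component contributes a non-negative amount.

A remote component contributes at least $cw_j$. Indeed, the average of $1-\cos(\theta^\top t)e^{-t^\top\Sigma t/2}$ over the unit ball is continuous, is positive away from $(\theta,\Sigma)=0$, and tends to one at infinity. The remote components thus have total weight at most $C\eta$.

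*Two bounds on the prior.* Given all other mean coordinates, $\theta_{jl}$ has density proportional to $|\psi|^\zeta$, where $\psi(x)=P(x)e^{-x^2/2}$ and $\deg P<M$. Such functions satisfy $\|\psi'\|_\infty\le C\sqrt M\|\psi\|_\infty$ (Milne, 1931). Integrating $|\psi|^\zeta$ near its maximum gives
$$\text{conditional density of }\theta_{jl}\ \le\ C(1+\zeta)\sqrt M.\tag{13}$$
Also, the total weight of $m<M$ specified components is $\mathrm{Beta}(m\gamma,(M-m)\gamma)$, so
$$\Pi(\text{their total weight}\le x\mid M)\le C_m(Mx)^{m\gamma}.\tag{14}$$

*Conclusion.* Choose an integer $J\geq2N_1\nu/\gamma'$ and put $M_0=2Jr$. Divide the first $M_0$ components into $2J$ blocks of size $r$. One of three cases occurs, as determined by the means and covariances.

1. At least $J$ blocks contain two means within $\eta$ of each other. Successive conditioning and (13) bound the probability by $C\{(1+\zeta)\sqrt M\eta\}^J$.

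2. At least $J$ blocks contain a remote component. By (14), the conditional probability of $\Delta\le\varepsilon$ is at most $C(M\eta)^{J\gamma}$.

3. Some block satisfies the conditions of (12). Its total weight is below $\varepsilon^{1/4}$ with probability at most $C(M\varepsilon^{1/4})^{r\gamma}$. Otherwise, condition also on the weights outside the block. Applying (12) to differences, $\Delta\le\varepsilon$ confines the weights in the block to a set of diameter $C\varepsilon^{1/2}$. Their proportions, which are $\mathrm{Dir}(\gamma,\dots,\gamma)$, then lie in a set of diameter $C\varepsilon^{1/4}$. This has probability at most $C\varepsilon^{\gamma'(r-1)/4}$.

Each bound has the required form. □

### A.4: Proof of Lemma 4

By Lemma 3 with $\nu>\lambda$ and the moment condition on $M$, we may fix $M$. We also fix the sets $I_a$ and the labelling below, for which there are finitely many choices. It suffices to work on $\{\Delta\le\varepsilon/C_1\}$, with $C_1$ a large constant and $\varepsilon$ small. By (3), the weights in $I_0$ and the norms $\|F^a\|$ are then at most $\varepsilon$. In particular, $I_a\ne\emptyset$ for $a\geq1$.

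*Step 1: constraints within a cluster.* Label the components of $I_a$ by $1,\dots,r$. Let the *leading* component $1$ have the largest weight, so that $w_1\ge c$. Put $\delta_i=\mu_i-\mu_1$ and $\varrho_i=|\delta_i|\le1$. If $r\ge2$, let component $2$ maximise $w_i\varrho_i$.

For $i\ge2$, apply (4) to the index $j\in\{1,i\}$ with the larger $\rho_j$. We have $w_j\ge w_i$, and $2\max(\rho_m,\rho_j)\ge\max(\varrho_m,\varrho_i)$ for every $m$. For $C_1$ large this gives
$$w_i\varrho_i^4\prod_{m\ne1,i}\max(\varrho_m,\varrho_i)^2\le\varepsilon,\qquad\text{and hence}\qquad w_i\varrho_i^{2r}\le\varepsilon.\tag{15}$$

The following expressions, formed from the homogeneous parts of $F=F^a$, have coefficients of order $\varepsilon$:
$$
\begin{aligned}
F_0&=\textstyle\sum_iw_i-w_a^0,\\
F_1&=\textstyle\big\{(\sum_iw_i)\mu_1+\sum_{i\ge2}w_i\delta_i\big\}^\top t,\\
2F_2&=\textstyle\sum_iw_i\{(\mu_i^\top t)^2+t^\top V_it\},\\
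2F_3-2(\mu_1^\top t)F_2&=\textstyle\sum_{i\ge2}w_i(\delta_i^\top t)(t^\top V_it)+\text{terms free of the }V_i.
\end{aligned}
$$
They confine the parameters successively.

- Given the non-leading weights, $w_1$ lies in an interval of length $C\varepsilon$.
- Given the weights and the $\delta_i$, the vector $\mu_1$ lies in a set of volume $C\varepsilon^d$. Also $|\mu_1|\le C\max(\varepsilon,w_2\varrho_2)$, or $|\mu_1|\le C\varepsilon$ if $r=1$.
- Given the weights, the means and $V_3,\dots,V_r$, the matrix $V_2$ lies in a set of volume $C\min\{1,\varepsilon/(w_2\varrho_2)\}^q$. Here we use that the norm of the product of a linear and a quadratic form is at least a constant times the product of their norms.
- Given all other parameters, $V_1$ lies in a set of volume $C\varepsilon^q$.

Only $k-1$ leading weights are free. The leading components therefore contribute total volume at most $C\varepsilon^D$.

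*Step 2: a fractional spin.* For $r\geq2$, write $w_2=\varepsilon^u$, $\varrho_i=\varepsilon^{x_i}$ and $x=x_2$. Put
$$s=\sum_{i\ge3}\min(x_i,x),\qquad p=2(1-u-2x-s)_+.$$
For $r=1$ put $p=0$. Inequality (15) with $i=2$ reads $u+4x+2s\ge1$, which implies
$$0\le p\le1,\qquad \tfrac14p\le x+\tfrac12s,\qquad\tfrac34p\le(1-u-x)_+.\tag{16}$$
For the last inequality, note that $1-u-x=p/2+x+s$ when $p>0$. The volume available to $V_2$ is thus at most $C\varepsilon^{3qp/4}$.

Let $z_1=\min(1,u+x)$, or $z_1=1$ if $r=1$. For $i\ge2$ let $z_i=\min(x_i,z_1)$. Step 1 gives $|\mu_i|\le C\varepsilon^{z_i}$. We claim that
$$\Phi(t):=\sum_{i=1}^r\min(t,z_i)\ \ge\ (1-p)t+2p\min(t,\tfrac14)\qquad(0\le t\le1).\tag{17}$$

If $z_1=1$, then $p=0$ and this is clear. Otherwise, by concavity of $\Phi$, it suffices to check $t=1$ and $t=1/4$. At $t=1$,
$$\Phi(1)\ge u+2x+s\ge1-p/2.$$
At $t=1/4$ we need $\Phi(1/4)\geq(1+p)/4$. If $x\ge1/4$, then $\Phi(1/4)\ge1/2$. If $x<1/4$, then
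$$\Phi(\tfrac14)\ge\min\{\tfrac14+x+s,\ u+2x+s\}\ge\min\{\tfrac14(1+p),\tfrac12\}.$$
This proves (17).

*Step 3: interaction between clusters.* Attach the subscript $a$ to $p$ and $\Phi$. For $a\ne b$, two applications of (17) give
$$
\begin{aligned}
\sum_{i\in I_a,\,j\in I_b}\min(z_i,z_j)=\sum_{j\in I_b}\Phi_a(z_j)
&\ge(1-p_a)\Phi_b(1)+2p_a\Phi_b(\tfrac14)\\
&\ge1-\tfrac12\{p_a(1-p_b)+p_b(1-p_a)\}.
\end{aligned}
$$
In a tied coordinate, $|\theta_{il}-\theta_{jl}|\le C\varepsilon^{\min(z_i,z_j)}$.

Let $\bar{\mathcal H}(p)$ be the expected energy of a random set that contains each $a$ independently with probability $p_a$. The product of the repulsion factors between different clusters is then at most
$$C\varepsilon^{\zeta T+\bar{\mathcal H}(p)-h\sum_ap_a},\qquad\text{where }\bar{\mathcal H}(p)\ge\mathcal H_*.$$
Within a cluster the repulsion factors contribute at most $C\prod_{i\ge2}\varrho_i^{d\zeta}$.

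*Step 4: integration.* The factors involving the means and covariances in $I_0$ are bounded by an integrable function of those parameters alone. The weights in $I_0$ contribute $C\varepsilon^{\gamma|I_0|}$. Put $\beta=d(1+\zeta)$, so that $h=\beta/4+3q/4$. Integrate as in Step 1, using polar coordinates for the $\delta_i$. The prior mass is at most
$$C\varepsilon^{D+\zeta T+\gamma|I_0|}\int\varepsilon^{\bar{\mathcal H}(p)}\,d\pi_1\cdots d\pi_k,\qquad d\pi_a=\varepsilon^{-\beta p_a/4}\prod_{i\ge2}w_i^{\gamma-1}\varrho_i^{\beta-1}\,dw_i\,d\varrho_i.\tag{18}$$
The variables range over $(0,1]$ subject to (15), and $\pi_a$ is a unit mass when $r=1$. Further restrictions on these variables restrict the integral accordingly.

Suppose that $r\ge3$. By (16),
$$\varepsilon^{-\beta p/4}\varrho_2^\beta\prod_{i\ge3}\varrho_i^{\beta/2}\le\min(1,\varepsilon^{-\beta/4}\varrho_2^\beta).$$
The right side has integral $O(\log(1/\varepsilon))$ against $w_2^{\gamma-1}dw_2\,d\varrho_2/\varrho_2$. For each $i\ge3$ there remains the integral of $w_i^{\gamma-1}\varrho_i^{\beta/2-1}$ over $w_i\varrho_i^{2r}\le\varepsilon$. This is $O(\varepsilon^c)$, since either $w_i\le\varepsilon^{1/2}$ or $\varrho_i\le\varepsilon^{1/(4r)}$. Hence $\pi_a$ has mass $o(1)$.

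Suppose that $r=2$. Write $w=w_2$ and $\varrho_2=v(\varepsilon/w)^{1/4}$. Then $v\le1$ and $\varepsilon^{-p}=\max(1,wv^4/\varepsilon)$. The region $w<\varepsilon$ has mass $O(\varepsilon^\gamma)$. On $w\ge\varepsilon$ we have $\varepsilon^{-p}\le w/\varepsilon$, and so
$$d\pi_a\le w^{\gamma-1}v^{\beta-1}\,dw\,dv.$$
Thus $\pi_a$ has bounded mass, and the region $\min(w,v)<\eta$ has mass $O(\eta^c+\varepsilon^c)$.

These estimates give $\Pi(\Delta\le\varepsilon)\le C\varepsilon^\lambda$. When $M=k$, every $p_a$ is zero, which gives the second bound.

They also show that, outside a set of mass $\varepsilon^\lambda\{O(\eta^c)+o(1)\}$, the set $I_0$ is empty, every cluster has $r\le2$, and every pair of twins has $w,v\ge\eta$. For small $\eta$ such a configuration belongs to $A(S,\varepsilon,\eta)$, where $S$ is the set of doubled clusters. It has $p_a=0$ off $S$ and $\varepsilon^{1-p_a}\ge\eta^5$ on $S$. Since $\bar{\mathcal H}$ is Lipschitz,
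$$\varepsilon^{\bar{\mathcal H}(p)}\le\eta^{-C}\varepsilon^{\mathcal H(S)}.$$
By (18), the sets $S$ that are not ground states contribute $o(\varepsilon^\lambda)$ for fixed $\eta$. This proves (5). □

### A.5: Proof of Lemma 5

Put $\tau=\varepsilon^{1/4}$. Require the total weight $\bar w_a$ of each cluster to be within $\varepsilon$ of $w_a^0$. For $a\notin S$ use one component, with $\mu\in\varepsilon[2a,2a+1]^d$ and $|V|\le\varepsilon$.

For $a\in S$ use two components in proportions $1-\omega$ and $\omega$, where $\omega\in[1/3,2/3]$. With $\delta=\mu_2-\mu_1$ and $U=V_2-V_1$, take
$$
\begin{aligned}
\delta&=\tau\alpha,& U&=-\tfrac13(1-2\omega)\delta\delta^\top+\tau^3W,\\
\mu_1&=-\omega\delta+\tau^4\alpha',& V_1&=-\omega U-\omega(1-\omega)\delta\delta^\top+\tau^4W'.
\end{aligned}
$$
Here $\alpha\in[8^a,2\cdot8^a]^d$, the matrices $W,W'$ are symmetric, and $|\alpha'|,|W|,|W'|\le1$. This defines a set $E(S,\varepsilon)\subset A(S,\varepsilon,\eta_0)$, of Lebesgue volume at least $c\,\varepsilon^{D+|S|(d+3q)/4}$.

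In a tied coordinate, two undoubled clusters differ by at least $\varepsilon$, and any pair involving a twin differs by at least $c\tau$. Twins differ from each other by at least $\tau$ in all coordinates. Untied differences are bounded below. The prior density is therefore at least a constant times $\varepsilon$ raised to the power
$$\zeta T-\frac\zeta2\sum_{a\in S,\,b\notin S}T_{ab}+\frac{d\zeta}4|S|.$$
Multiplying by the volume proves the mass bound.

Let $g_\tau$ be the normalised density of a doubled cluster, with $(\omega,\alpha,\alpha',W,W')$ fixed. Then $g_0$ is the true component. The mean and covariance of $g_\tau$ differ from those of $g_0$ by $O(\tau^4)$. Its third cumulant in direction $t$ is
$$\omega(1-\omega)(\delta^\top t)\{(1-2\omega)(\delta^\top t)^2+3t^\top Ut\}=O(\tau^4).$$
Since $\mu_i=O(\tau)$ and $V_i=O(\tau^2)$, the terms of degree at least four in $e_{\mu_i,V_i}$ are also $O(\tau^4)$. Hence $\hat g_\tau=\hat g_0+O(\tau^4)$ pointwise, and the first three $\tau$-derivatives of $g_\tau$ vanish at zero.

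For small $\tau$, Taylor's theorem gives $|g_\tau-g_0|\le C\tau^4g_0^{4/5}$, while $g_\tau\ge cg_0^{6/5}$. Both bounds are uniform in the fixed parameters. Thus
$$\mathrm{KL}(g_0\|g_\tau)\le\int\frac{(g_\tau-g_0)^2}{g_\tau}\le C\varepsilon^2.$$
The same bound holds for undoubled clusters and for $\mathrm{KL}(w^0\|\bar w)$. The log-sum inequality gives $\mathrm{KL}(f_0\|f)\le C\varepsilon^2$. □

### A.6: Proof of Theorem 3

Fix $x>0$. Apply Lemma 5 and (7) with $S=\emptyset$ and $\zeta\in[x/(2T),x/T]$. This shows that $Z_n\ge n^{-D/2-x}$ with probability tending to one.

For fixed $M$, (13) implies that any collection of mean coordinates has a bounded joint density, even after $\zeta$ is integrated out. Step 1 of Appendix A.4 therefore bounds the mass of $\{\Delta\le\varepsilon\}$ by $C\varepsilon^D$. Each non-leading component supplies a further factor $\varepsilon^c$, by (3) or (15). Combining this with Lemma 3,
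$$\Pi(\Delta\le\varepsilon,\ M\ne k)\le C\varepsilon^{D+c}.$$
When $M=k$, requiring some tied difference to be smaller than $\eta\varepsilon$ reduces the mass to at most $C\eta\varepsilon^D$.

Take $\varepsilon=n^{-1/2}\log n$, and use (6), and (8) with $R=\log n$. Since $x$ is arbitrary, the following hold with posterior probability tending to one:

- $M=k$;
- after relabelling, the weights and means are within $C\varepsilon$ of their true values;
- for any fixed $x'>0$, all tied differences exceed $n^{-1/2-x'}$.

The allocation argument in the proof of Theorem 1 then gives $K_n=k$. Moreover,
$$\mathcal E:=\beta_0+\frac12\sum_a|\theta_a|^2-\sum_{l}\sum_{a<b}\log|\theta_{al}-\theta_{bl}|$$
satisfies $\mathcal E/\log n\to T/2$ in posterior probability.

Given $M=k$ and the means, $\zeta$ is independent of the data, with density proportional to $\zeta^{\alpha_0-1}\mathcal G_{k,\zeta}^{-d}e^{-\zeta\mathcal E}$. Mehta's integral gives
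$$\mathcal G_{k,\zeta}^{-1}=\Big(\frac\zeta{2\pi}\Big)^{k/2}g(\zeta),\qquad g(\zeta)=\zeta^{\zeta k(k-1)/4}\prod_{j=1}^k\frac{\Gamma(1+\zeta/2)}{\Gamma(1+j\zeta/2)}.$$
Here $g(0+)=1$, and $g(\zeta)\le Ce^{C\zeta}$ by Stirling's formula. The conditional density of $z=\zeta\log n$ is thus proportional to
$$z^{\alpha_0+kd/2-1}\,g(z/\log n)^d\,e^{-z\mathcal E/\log n}.$$
Whenever $\mathcal E/\log n\to T/2$, dominated convergence gives convergence in $L^1$ of the normalised density to the stated Gamma density. Averaging over the posterior completes the proof. □
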